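\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}

\title{\textbf{Sample size limits for variational empirical Bayes with normal-compound gamma priors in regression models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normal-compound gamma priors with suitably prescribed hyperparameters give nearly minimax posteriors in sparse regression. It has been proposed to learn their shape parameters by maximizing a mean-field evidence lower bound. We show that the guarantee does not extend to this procedure, and we determine the loss. We consider near-global maximizers, $n$ observations, $p\gg n$ i.i.d.\ sub-Gaussian covariates, known unit noise variance, and $s=o(p)$ nonzero coefficients with bounded squared norm $r$. For coefficients of equal magnitude, fixed $r$ and four or more layers, there is a sharp threshold at
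\[
n^*=\sqrt{2ps\log(p/s)}\,/\log(1+r).
\]
Below it the variational posterior mean tends to zero, and above it the variational posterior is consistent. For $n\gg\sqrt{ps\log(p/s)}$, the worst-case squared error of the mean is, in probability, asymptotic to $n^{-1}\sqrt{ps\log(p^3/(n^2s))}$, whereas the minimax rate is $n^{-1}s\log(p/s)$. Both results persist when the depth and the scale are also optimized. With a fixed scale and only two or three layers, the threshold has order $p^{2/3}s^{1/3}$ or $p^{3/5}s^{2/5}$, respectively. Thus depth improves the threshold up to the fourth layer and no further.
\end{abstract}

\section{Introduction}

Consider the linear model
\begin{equation}\label{model}
y=X\beta^0+\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n),
\end{equation}
where $X=(x_1,\dots,x_p)$ is an $n\times p$ design and $\beta^0$ has at most $s$ nonzero entries. For well-conditioned designs, the minimax squared error is of order $s\log(p/s)/n$ \citep{RWY}. A sample size that is only logarithmic in $p$ can therefore suffice for consistent estimation.

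Normal scale mixtures are a standard Bayesian way to approach this rate. Examples are the horseshoe \citep{CPS}, the generalized beta mixtures \citep{ADC} and the normal-beta prime prior \citep{BG}. \citet{AM} place these in one family, the normal-compound gamma (NCG) priors, in which each prior variance is built from $N$ layers of gamma variables. Using the criterion of \citet{SL}, they and \citet{BG} obtain the squared contraction rate $s\log p/n$ when one shape parameter is a prescribed negative power of $p$. Both papers then propose to learn the shapes from the data by adding an EM step to either a Gibbs sampler or a mean-field variational algorithm. Neither gives an error bound for the resulting estimator. \citet{BG} prove that each M-step has a unique positive solution, so that no iterate collapses to zero.

Nearly minimax rates are known for some variational posteriors with prescribed priors \citep{BSC,RS}. Variational empirical Bayes has been analysed by \citet{MSS} and \citet{LD}, who estimate the law of i.i.d.\ coefficients using an approximation that factorizes over the coordinates of $\beta$. In particular, \citet{LD} find a transition in efficiency at $p\asymp n^{2/3}$. The algorithm of \citet{AM} keeps the full covariance of $\beta$ and instead separates $\beta$ from its latent variances. \citet{NOW} showed that mean-field approximations of such hierarchies can be poor. \citet{TS} observed that variational EM is drawn towards parameters at which its bound is tight; see also \citet{HPH}. That observation is the qualitative reason for our results. We know of no earlier threshold or error rate for variational EM with learned shapes in this family.

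Our aim is to find how much of the sparse guarantee survives when the shapes are learned variationally. We work with known noise variance, an i.i.d.\ design with $p\gg n$, signals of bounded norm and near-global maximizers. In this setting the procedure needs more than $\sqrt{ps}$ observations at every depth $N\ge2$, and we find the exact constants for $N\ge4$. The threshold has the all-or-nothing form found by \citet{RXZ} for optimal recovery, but it lies at a much larger sample size.

Section 2 describes the prior. Section 3 bounds the cost of the mean-field approximation and gives a consequence that holds for every design. Section 4 states the main theorems, and Section 5 gives an example. Section 6 discusses their scope. The proofs are in the Appendix.

\section{The Compound Gamma Scale Mixture}

Let $\mathcal G(c,1)$ be the gamma law with shape $c$ and rate one. In the product form of \citet[Proposition 1]{AM}, the NCG prior with hyperparameter $\theta=(N,c_1,\dots,c_N,\phi)$ is
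\begin{equation}\label{prior}
\beta_j\mid z_j\sim\mathcal N(0,z_j),\qquad
z_j=\phi^{(-1)^N}\prod_{k=1}^N G_{kj}^{(-1)^{k+1}},\qquad G_{kj}\sim\mathcal G(c_k,1),
\end{equation}
where the $G_{kj}$ are independent. Odd layers multiply the variance and even layers divide it. The case $N=2$, $\phi=1$ is the normal-beta prime prior. Write $\pi_\theta$ for the prior law of the array $G=(G_{kj})$, and $\psi$ for the digamma function. Under the prior, put
\[
\zeta=\log z_1,\qquad m=\E\zeta,\qquad \lambda_*=e^m,\qquad V=\mathrm{Var}(\zeta)=\sum_{k=1}^N\psi'(c_k).
\]
We call $\lambda_*$ the common scale. The next result says that a prior with small $V$ has light tails on the log scale, however many layers it has.

\begin{proposition}\label{p1}
For every $\theta$, we have $\min_kc_k\ge1/V$, $\E(\zeta-m)^4\le9V^2$, and
\[
\log\E e^{\kappa(\zeta-m)}\le\frac{\kappa^2V}{2(1-|\kappa|V)}\qquad\text{for }|\kappa|<1/V.
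\]
\end{proposition}

We write $a_n\lesssim b_n$ for $a_n\le Cb_n$, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$. The notation $a_n\ll b_n$ means $a_n=o(b_n)$. Norms are Euclidean or spectral, and $\log_+x=\max(\log x,0)$. We also use
\[
g(t)=e^t-1-t,\qquad h(t)=1+t-\sqrt{1+2t}\quad(t\ge0).
\]
The function $h$ is increasing, $h(t)\ge t^2/(2+2t)$, and $h(t)\sim t$ as $t\to\infty$.

\section{Variational Inference and Empirical Bayes}

The mean-field approximation has the form $q_0(\beta)\nu(G)$. \citet{AM} take $\nu$ to factorize over the layers. We allow $\nu$ to range over any class that contains all product laws, so the results also cover an unrestricted $\nu$. For $\nu$ with finite divergence from the prior and finite $\E_\nu z_j^{-1}$, put
\[
\lambda_j=1/\E_\nu z_j^{-1},\qquad \Lambda=\diag(\lambda_j),\qquad M=I+X\Lambda X^T,\qquad A_j=\E_\nu\log(z_j/\lambda_j)\ge0 .
\]
Since $\E_\nu\log\mathcal N(\beta_j;0,z_j)=\log\mathcal N(\beta_j;0,\lambda_j)-A_j/2$, the optimal $q_0$ is the posterior under the prior $\mathcal N(0,\Lambda)$:
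\[
\hat q=\mathcal N(\hat\beta,\hat\Sigma),\qquad \hat\beta=\Lambda X^TM^{-1}y,\qquad\hat\Sigma=(X^TX+\Lambda^{-1})^{-1}.
\]
With this choice, the evidence lower bound is
\begin{equation}\label{elbo}
\mathcal L(\nu,\theta)=\log\mathcal N(y;0,M)-P,\qquad P=\KL(\nu\|\pi_\theta)+\frac12\sum_{j=1}^pA_j .
\end{equation}
This representation as a penalized Gaussian evidence is standard; see \citet{PWKR}. Variational EM is coordinate ascent on the evidence lower bound.

A \emph{fit over} a set $\Theta$ of hyperparameters is a pair $(\nu,\theta)$, with $\theta\in\Theta$, whose value of $\mathcal L$ is within $1$ of the supremum. The tolerance is needed because the supremum may be approached only as some shapes tend to infinity. Let $\Theta_{N,\phi}$ contain all $\theta$ with the given $N$ and $\phi$. We call $\Theta$ \emph{deep} if either
\begin{itemize}
\item $\Theta\supseteq\Theta_{N,\phi}$ for some $N\ge4$ and some $\phi>0$; or
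\item $\Theta\supseteq\Theta_{N,\phi}$ for some $N\ge2$ and every $\phi>0$.
\end{itemize}
The set of all hyperparameters, of all depths, is deep. So is the ten-layer family emphasized by \citet{AM}.

The penalty $P$ satisfies the following bounds, which are uniform in the depth.

\begin{proposition}\label{p2}
Let $\nu_j$ and $\pi$ be the laws of $(G_{kj})_{k\le N}$ under $\nu$ and $\pi_\theta$. Put $J_j=\KL(\nu_j\|\pi)+A_j/2$ and $t_j=\log(\lambda_j/\lambda_*)$. Then $P\ge\sum_jJ_j$, and:
\begin{enumerate}
\item[(a)] $J_j\ge a\min(V,1)$ for an absolute constant $a>0$. Moreover, $J_j\ge(1-o(1))V/4$ as $V\to0$, uniformly in $\nu$ and $\theta$.
\item[(b)] $J_j\ge h(t_j)/V$ if $t_j\ge0$.
\item[(c)] $J_j\ge\min(t_j^2,1)/12$ if $V\le1$.
\end{enumerate}
\end{proposition}

By (a), every coordinate pays about $V/4$ or more, including the null ones. By (b), raising one variance by a large factor $e^t$ costs about $t/V$ or more. The procedure must balance these two costs.

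For bounds in the other direction we use rescaled gamma laws. Suppose that the odd shapes exceed one and that $t_{kj}\ge0$. Under $\nu$, let the $G_{kj}$ be independent, with $G_{kj}$ equal to $\exp\{(-1)^{k+1}t_{kj}\}$ times a $\mathcal G(c_k,1)$ variable. Direct calculation gives
\begin{equation}\label{scaled}
\begin{gathered}
\lambda_j=\lambda_0\exp\Big(\sum_kt_{kj}\Big),\qquad
\lambda_0=\phi^{(-1)^N}\frac{\prod_{k\text{ odd}}(c_k-1)}{\prod_{k\text{ even}}c_k},\\
P=\frac p2\sum_ka_k+\sum_{k,j}c_k\,g\big((-1)^{k+1}t_{kj}\big).
\end{gathered}
\end{equation}
Here $a_k=\psi(c_k)-\log(c_k-1)$ for odd $k$, and $a_k=\log c_k-\psi(c_k)$ for even $k$. In both cases $a_k\sim1/(2c_k)$ as $c_k\to\infty$.

If $N\ge2$, all shapes can tend to infinity with $\phi$ and $\lambda_0$ held fixed. Taking $t_{kj}=0$, we see that ridge regression is always a competitor:
\begin{equation}\label{ridge}
\sup_{\nu,\ \theta\in\Theta_{N,\phi}}\mathcal L\ \ge\ \sup_{\lambda_0>0}\log\mathcal N(y;0,I+\lambda_0XX^T).
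\end{equation}

\begin{proposition}\label{p3}
Let $X$ and $y$ be arbitrary, let $K=1+\|y\|^2/2$, and suppose that $ap>K$. If $\Theta\supseteq\Theta_{N,\phi}$ for some $N\ge2$ and $\phi>0$, then every fit over $\Theta$ satisfies
\[
V\le\frac K{ap},\qquad\sum_{j=1}^ph\big(\log_+(\lambda_j/\lambda_*)\big)\le\frac{K^2}{ap}.
\]
\end{proposition}

Hence, if $\|y\|^2=O(n)$ and $p\gg n^2$, no coefficient receives a variance larger than $(1+o(1))\lambda_*$, whatever the design. The shapes do not collapse to zero, but all of them diverge.

\section{Consistency Thresholds}

We let $n\to\infty$ and allow $p$, $s$ and $\beta^0$ to depend on $n$. Our assumptions are as follows.
\begin{enumerate}
\item[(C1)] The entries of $X$ are i.i.d.\ from a fixed sub-Gaussian law with mean zero and variance one, and are independent of $\epsilon$.
\item[(C2)] $n=o(p)$ and $1\le s=o(p)$.
\item[(C3)] $\beta^0$ is deterministic and has at most $s$ nonzero entries, and $r=\|\beta^0\|^2$ is bounded.
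\end{enumerate}
We call $\beta^0$ \emph{flat} if it has exactly $s$ nonzero entries, each of magnitude $\sqrt{r/s}$. Each conclusion below holds simultaneously for all fits.

\begin{theorem}\label{t1}
Assume (C1)--(C3). Let $\Theta$ be deep, let $\beta^0$ be flat with $r>0$ fixed, and fix $\eta\in(0,1)$. Put
\[
n^*=\frac{\sqrt{2ps\log(p/s)}}{\log(1+r)}.
\]
\begin{enumerate}
\item[(i)] If $n\le(1-\eta)n^*$, then $\|\hat\beta\|\to0$ in probability.
\item[(ii)] If $n\ge(1+\eta)n^*$, then $\E_{\hat q}\|\beta-\beta^0\|^2\to0$ in probability.
\end{enumerate}
\end{theorem}

In case (i) the variational posterior is inconsistent. It is symmetric about $\hat\beta$, so with probability tending to one it gives mass at most $1/2$ to the ball of radius $\sqrt r/2$ around $\beta^0$.

For comparison, \citet{RXZ} show that the information-theoretic threshold is $2s\log(p/s)/\log(1+r)$ for binary signals and Gaussian designs, when $r$ is large and $s\le p^{1/2-\eta}$. The number $n^*$ is the geometric mean of this quantity and $p/\log(1+r)$. The error rate shows a similar loss.

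\begin{theorem}\label{t2}
Assume (C1)--(C3). Let $\Theta$ be deep and let $n\gg\sqrt{ps\log(p/s)}$. Put
\begin{equation}\label{rho}
\rho=\sqrt{ps\log\frac{p^3}{n^2s}}.
\end{equation}
\begin{enumerate}
\item[(i)] For every sequence $\beta^0$ satisfying (C3), $\|\hat\beta-\beta^0\|^2\le(1+o_P(1))\rho/n$.
\item[(ii)] If $\beta^0$ is flat and $r=(1-\eta)\rho/n$ for a fixed $\eta\in(0,1)$, then $\|\hat\beta\|^2=o_P(r)$. Hence $\|\hat\beta-\beta^0\|^2=(1-\eta+o_P(1))\rho/n$.
\end{enumerate}
\end{theorem}

The worst-case squared error is therefore $\rho/n$, with constant one. It exceeds the minimax rate by a factor of order $\{p/(s\log(p/s))\}^{1/2}$. Neither theorem depends on which deep set is used, so further layers cannot improve even the constants. Fewer layers do make a difference.

\begin{theorem}\label{t3}
Assume (C1)--(C3). Let $\Theta=\Theta_{N,\phi}$ with $N\in\{2,3\}$ and $\phi>0$ fixed. Let $\beta^0$ be flat with $r>0$ fixed. Put
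\[
n_2=p^{2/3}s^{1/3},\qquad n_3=p^{3/5}s^{2/5}.
\]
\begin{enumerate}
\item[(i)] If $n\ll n_N$, then $\|\hat\beta\|\to0$ in probability.
\item[(ii)] If $n\gg n_N$, then $\E_{\hat q}\|\beta-\beta^0\|^2\to0$ in probability.
\end{enumerate}
\end{theorem}

The case $N=2$, $\phi=1$ is the variational form of the self-adaptive model of \citet{BG}, with the noise variance known.

The role of the fourth layer can be read from \eqref{scaled}. Raising a variance by the factor $e^t$ costs at most $c_kt$ through an even layer, but about $c_ke^t$ through an odd one. When $N\le3$ and $\phi$ is fixed, the only even layer must have a very large shape to keep the common scale small, so the odd layers have to carry the signal. A second even layer, or a free $\phi$, separates these two tasks.

\section{An Example}

Let $X$ consist of independent random signs, let $\beta^0=(1,0,\dots,0)^T$, and take $\phi=1$ and $p=\lfloor n^\alpha\rfloor$ with $\alpha>1$. For every $\alpha$, conditions (A1)--(A5) of \citet{AM} hold with probability tending to one; the eigenvalue condition follows from Lemma \ref{l1} below. The problem is easy, since maximizing $|x_j^Ty|$ finds the active covariate with probability tending to one. Theorems \ref{t1} and \ref{t3} give the following behaviour for the variational fit.

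\begin{center}
\begin{tabular}{lcc}
\hline
Depth & Consistent & $\|\hat\beta\|\to0$\\
\hline
$N=2$ & $\alpha<3/2$ & $\alpha>3/2$\\
$N=3$ & $\alpha<5/3$ & $\alpha>5/3$\\
$N\ge4$, or $N$ optimized & $\alpha<2$ & $\alpha\ge2$\\
\hline
\end{tabular}
\end{center}

\section{Concluding Remarks}

Under (C1)--(C3), learning the NCG shapes from the mean-field bound replaces the usual complexity $s\log(p/s)$ by $\sqrt{ps\log(p/s)}$ at best. Four layers attain this limit.

The theorems concern near-global maximizers. The proofs of Theorems \ref{t1}(i), \ref{t2}(ii) and \ref{t3}(i) need less: they use only that $\mathcal L$ is at least the right side of \eqref{ridge} minus one. They therefore apply to every iterate of an ascent algorithm from the moment it reaches the ridge evidence. We make no claim about local maxima below that level, about an unknown noise variance, or about the Monte Carlo EM algorithm, which targets the exact marginal likelihood.

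\section{Appendix}

We repeatedly use the Donsker--Varadhan inequality
\begin{equation}\label{dv}
\KL(\nu\|\pi)\ge\E_\nu f-\log\E_\pi e^f .
\end{equation}

\subsection*{Proofs of the propositions}

\begin{proof}[Proof of Proposition \ref{p1}]
We have $V\ge\psi'(c_k)=\sum_{i\ge0}(c_k+i)^{-2}\ge1/c_k$. Since $\psi'''\le6(\psi')^2$, the fourth central moment is $3V^2+\sum_k\psi'''(c_k)\le9V^2$. For $G\sim\mathcal G(c,1)$ and $|\kappa|<c$,
\[
\log\E e^{\kappa(\log G-\psi(c))}=\sum_{i\ge0}\Big\{\frac\kappa{c+i}-\log\Big(1+\frac\kappa{c+i}\Big)\Big\}\le\frac{\kappa^2\psi'(c)}{2(1-|\kappa|/c)} ,
\]
because $x-\log(1+x)\le x^2/\{2(1-|x|)\}$ for $|x|<1$. Sum over the layers, with $\kappa$ replaced by $-\kappa$ for even $k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Divergence from a product measure is at least the sum of the marginal divergences, so $P\ge\sum_jJ_j$. Fix $j$ and write $\zeta=\log z_j$.

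Put $\bar t_j=\E_\nu\zeta-m=t_j+A_j$. Apply \eqref{dv} to $\kappa(\zeta-m)$ with $\kappa=\pm x/V$. Proposition \ref{p1} gives
\begin{equation}\label{shift}
\KL(\nu_j\|\pi)\ge\frac1V\sup_{0\le x<1}\Big\{x|\bar t_j|-\frac{x^2}{2(1-x)}\Big\}=\frac{h(|\bar t_j|)}V .
\end{equation}
This is the usual sub-gamma conjugate \citep[Section 2.4]{BLM}. Part (b) follows because $\bar t_j\ge t_j$.

For (c), if $A_j\ge|t_j|/2$, then $J_j\ge|t_j|/4$. Otherwise $|\bar t_j|\ge|t_j|/2$, so $J_j\ge h(\min(|t_j|,1)/2)\ge\min(t_j^2,1)/12$.

For (a), put $u=\log\lambda_j$. Since $\E_\nu e^{u-\zeta}=1$, we have $A_j=\E_\nu g(u-\zeta)$. By \eqref{dv} and $-\log x\ge1-x$,
\[
J_j\ge-\log\E_\pi e^{-g(u-\zeta)/2}\ge\E_\pi f(u-\zeta),\qquad f=1-e^{-g/2}.
\]
The function $f(x)$ increases with $|x|$ on each half-line, and $f(x)\sim x^2/4$ at zero. In particular, $f(x)\gtrsim\min(x^2,1)$.

Let $D$ be the difference of two independent prior copies of $\zeta$. Then $\E D^2=2V$ and $\E D^4\le24V^2$, so the Paley--Zygmund inequality gives $\Pr(D^2\ge V)\ge1/24$. Hence $\Pr(|\zeta-u|\ge\sqrt V/2)\ge1/48$ for every $u$. This proves the first claim.

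For the second claim, fix $\eta>0$ and choose $x_0>0$ such that $f(x)\ge(1-\eta)\min(x^2,x_0^2)/4$ for all $x$. If $|u-m|\le x_0/2$, then $|\zeta-u|>x_0$ implies $|\zeta-u|\le2|\zeta-m|$. Therefore
\[
\E_\pi\min\{(\zeta-u)^2,x_0^2\}\ge V-16x_0^{-2}\,\E_\pi(\zeta-m)^4\ge V-144V^2/x_0^2 .
\]
If $|u-m|>x_0/2$, Chebyshev's inequality bounds the same expectation below by $x_0^2/16-V$, which exceeds $V$ for small $V$. Let $V\to0$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
Letting $\lambda_0\to0$ in \eqref{ridge} shows that a fit has $\mathcal L\ge-\frac n2\log2\pi-K$. Since $M\succeq I$, \eqref{elbo} gives $P\le K$. Now apply Proposition \ref{p2}(a) and (b).
\end{proof}

\subsection*{Auxiliary lemmas}

Assume (C1)--(C3) from now on. Put $k^\sharp=k\log(ep/k)$, with $0^\sharp=0$; this is increasing on $[0,p]$. Let $\omega=\log\min(n,p/n)$. For $T\subseteq\{1,\dots,p\}$, let $U_T$ be the span of $\beta^0$ and the coordinate vectors indexed by $T$.

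\begin{lemma}\label{l1}
There is a constant $C$ such that the following hold on an event $\Omega_n$ whose probability tends to one.
\begin{enumerate}
\item[(E1)] $|\|\epsilon\|^2-n|\le\omega\sqrt n$ and $\|p^{-1}XX^T-I\|\le C\sqrt{n/p}$.
\item[(E2)] $\|X_D\|^2\le C(n+|D|^\sharp)$ for every set $D$ of columns.
\item[(E3)] If $|T|^\sharp\le n$ and $v\in U_T$ is a unit vector, then
$|\|Xv\|^2-n|+|\epsilon^TXv|\le C\sqrt{n(|T|^\sharp+\omega)}$.
\item[(E4)] Each of the following is at most $\omega n\sqrt p$:
\[
\Big|\sum_j(\|x_j\|^2-n)\Big|,\quad\Big|\sum_j\{(x_j^T\epsilon)^2-\|\epsilon\|^2\}\Big|,\quad\Big(\sum_j\|x_j\|^4\Big)^{1/2},\quad\Big(\sum_j(x_j^T\epsilon)^4\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use \citet[Theorem 4.6.1]{Ver}. Let $A$ be an $l\times k$ matrix with independent, centred, isotropic sub-Gaussian rows. With probability at least $1-2e^{-t^2}$,
\[
\|l^{-1}A^TA-I\|\le C\max(x,x^2),\qquad x=(\sqrt k+t)/\sqrt l,
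\]
where $C$ depends only on the sub-Gaussian norm.

For the second part of (E1), take $A=X^T$ and $t^2=n$. For (E2), take $A=X_D$ and $t^2=2|D|^\sharp+n$. For (E3), take $A=(XO_T,\epsilon)$ and $t^2=2|T|^\sharp+\omega$, where the columns of $O_T$ are an orthonormal basis of $U_T$. The union bounds tend to zero because $\binom pk\le e^{k^\sharp}$, $k^\sharp\ge k$ and $\omega\to\infty$.

The remaining claims follow from the Chebyshev and Markov inequalities. For the terms involving $x_j^T\epsilon$, condition on $\epsilon$ and use $\E\{(x_j^T\epsilon)^4\mid\epsilon\}\le C\|\epsilon\|^4$.
\end{proof}

We now fix an arbitrary sequence of data in $\Omega_n$ and an arbitrary sequence of fits. All order symbols are then deterministic. Note that $\|y\|^2=O(n)$. Throughout, $W$ denotes a sequence with $\sqrt n\lesssim W\lesssim n$, so that $\omega^2=o(W)$. Define
\[
\mathcal D=\log\det M+y^TM^{-1}y-\|\epsilon\|^2,\qquad\mathcal C=\mathcal D+2P=-2\mathcal L-n\log2\pi-\|\epsilon\|^2 .
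\]
A fit minimizes $\mathcal C$ to within $2$. For $\tau\ge1$ and $x\ge0$, put
\[
F(\tau,x)=\log\tau-1+\frac{1+x}\tau,\qquad\gamma=1-\frac1\tau .
\]
Minimizing over $\tau$, and separately using $\log\tau=-\log(1-\gamma)$, we obtain
\begin{equation}\label{F}
F(\tau,x)\ge\log(1+x),\qquad F(\tau,x)\ge\gamma^2/2+x/\tau .
\end{equation}
Also $F(1+x,x)=\log(1+x)$ and $F(\tau,0)\le(\tau-1)^2$.

The next lemma shows that nearly equal prior variances act like an increase in the noise variance.

\begin{lemma}\label{l2}
Let $W\le Q=O(n)$. Suppose that $d\in[-1,2]^p$, $\|d\|^2=O(Q)$, $|T|^\sharp=o(Q)$ and $v\in U_T$. For any $\lambda>0$, put
\[
M_0=I+\lambda X\diag(1+d_j)X^T,\qquad\tau=1+p\lambda,\qquad w=\epsilon+Xv.
\]
Then $\|M_0/\tau-I\|=o(1)$ and
\[
\log\det M_0+w^TM_0^{-1}w-\|\epsilon\|^2=(1+o(1))\,nF(\tau,\|v\|^2)+o(Q).
\]
\end{lemma}

\begin{proof}
Write $M_0=\tau(I+\gamma\Delta)$, where $\Delta=p^{-1}X\diag(1+d_j)X^T-I$. Let $D=\{j:|d_j|>(n/p)^{1/4}\}$. Then $|D|=O(\sqrt{np})$, so $|D|^\sharp=o(p)$. By (E1) and (E2),
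\[
\|\Delta\|\le C\sqrt{n/p}+(n/p)^{1/4}\|X\|^2/p+2\|X_D\|^2/p=o(1).
\]
By (E4), the Cauchy--Schwarz inequality and $\omega\sqrt{n/p}\to0$,
\[
|\tr\Delta|+|\epsilon^T\Delta\epsilon|\le2\omega n(1+\|d\|)/\sqrt p=o(\sqrt{nQ}).
\]
It follows that $\log\det M_0=n\log\tau+o(\gamma\sqrt{nQ}+n\gamma^2)$.

The matrix $E=\tau M_0^{-1}-I$ satisfies $\|E\|=o(\gamma)$ and $\|E+\gamma\Delta\|=o(\gamma^2)$. Hence (E1) and (E3) give
\begin{align*}
w^TEw&=o\big(\gamma\sqrt{nQ}+n\gamma^2+n\gamma\|v\|+n\|v\|^2\big),\\
\|w\|^2&=\|\epsilon\|^2+n\|v\|^2+o\big(n\|v\|^2+\sqrt{nQ}\,\|v\|\big),\\
\|\epsilon\|^2/\tau-\|\epsilon\|^2&=-n\gamma+o(\gamma\sqrt{nQ}).
\end{align*}
Now use $w^TM_0^{-1}w=(\|w\|^2+w^TEw)/\tau$. The main terms add up to $nF(\tau,\|v\|^2)$. Since $\tau\ge1$ and $2xx'\le x^2+x'^2$, the errors are $o(n\gamma^2+n\|v\|^2/\tau+Q)$. By \eqref{F}, this is $o(nF+Q)$.
\end{proof}

\begin{lemma}\label{l3}
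Suppose that $\mathcal C\lesssim W$, and put $\tau=1+p\lambda_*$. Then
\[
P=O(W),\qquad V=O(W/p),\qquad(p\lambda_*)^2=O(W/n).
\]
There is a vector $b$ with $\|\hat\beta-b\|^2=o(W/n)$ such that, with $F_*=F(\tau,\|b-\beta^0\|^2)$,
\begin{equation}\label{red}
nF_*+\sum_jb_j^2/\lambda_j+2P\le\mathcal C+o(W).
\end{equation}
If $F_*\to0$, then $\E_{\hat q}\|\beta-\beta^0\|^2\to0$.
\end{lemma}

\begin{proof}
Since $\mathcal D\ge-\|\epsilon\|^2$, we have $Q:=W+P=O(n)$. Proposition \ref{p2}(a) gives $V=O(Q/p)\to0$. Put
\[
T=\{j:t_j>1\},\qquad d_j=e^{\min(t_j,1)}-1 .
\]
Proposition \ref{p2}(b) gives $|T|\le PV/h(1)=O(Q^2/p)$. Hence $|T|^\sharp=O\{Q\,(Q/p)\log(p/Q)\}=o(Q)$. Since $|d_j|\le2\min(|t_j|,1)$, part (c) gives $\|d\|^2\le48P$.

Let $\Lambda_0=\lambda_*\diag(1+d_j)$ and $\Lambda_1=\Lambda-\Lambda_0$. The matrix $\Lambda_1$ is nonnegative and supported on $T$. Put
\[
M_0=I+X\Lambda_0X^T,\qquad u=M^{-1}y,\qquad b=\Lambda_1X^Tu,\qquad w=y-Xb=M_0u.
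\]
Then $\det M\ge\det M_0$ and
\[
y^TM^{-1}y=u^TM_0u+u^TX\Lambda_1X^Tu\ge w^TM_0^{-1}w+\sum_jb_j^2/\lambda_j .
\]
Lemma \ref{l2}, with $v=\beta^0-b\in U_T$, gives
\[
(1-o(1))nF_*+\sum_jb_j^2/\lambda_j+2P\le\mathcal C+o(W+P).
\]
The terms on the left are nonnegative, so each is $O(W)$. This proves \eqref{red} and the bounds on $P$ and $V$. Since $F_*\ge\log\tau-1$, we have $\tau=O(1)$. Then \eqref{F} gives $(p\lambda_*)^2=\tau^2\gamma^2=O(W/n)$. As $\|u\|\le\|y\|$,
\[
\|\hat\beta-b\|^2=\|\Lambda_0X^Tu\|^2\le e^2\lambda_*^2\|X\|^2\|y\|^2=O(\lambda_*^2pn)=O(W/p)=o(W/n).
\]

Finally, $\hat\Sigma\preceq\Lambda$ gives $\sum_{j\notin T}\hat\Sigma_{jj}\le ep\lambda_*$. The block indexed by $T$ is
\[
\hat\Sigma_{TT}=(\Lambda_T^{-1}+X_T^TM_{-T}^{-1}X_T)^{-1},\qquad M_{-T}=I+X_{T^c}\Lambda_{T^c}X_{T^c}^T\preceq M_0\preceq2\tau I .
\]
By (E3), its trace is $O(|T|/n)=o(1)$. If $F_*\to0$, then \eqref{F} gives $p\lambda_*\to0$ and $\|b-\beta^0\|\to0$. The last claim follows.
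\end{proof}

\begin{lemma}\label{l4}
\begin{enumerate}
\item[(a)] If $\Theta\supseteq\Theta_{N,\phi}$ for some $N\ge2$, and $W\asymp nr$, then every fit has $\mathcal C\le n\log(1+r)+o(W)$.
\item[(b)] Suppose that $\log p=O(n)$ and that $S$ contains the support of $\beta^0$. Let $\lambda_j=\lambda_0+\lambda_j'$ on $S$, with $\lambda_j'>0$, and let $\lambda_j=\lambda_0$ elsewhere. Then
\[
\mathcal D\le2n(p\lambda_0)^2+\sum_{j\in S}\Big\{\frac{(\beta_j^0)^2}{\lambda_j'}+\log(1+Cn\lambda_j')\Big\}+o(W).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $\lambda_0=r/p$ in \eqref{ridge}. Apply Lemma \ref{l2} with $d=0$, $T=\emptyset$ and $v=\beta^0$.

For (b), put $M_0=I+\lambda_0XX^T$. Then
\[
y^TM^{-1}y=\min_{b\in\mathbb R^S}\Big\{(y-X_Sb)^TM_0^{-1}(y-X_Sb)+\sum_{j\in S}b_j^2/\lambda_j'\Big\}.
\]
Take $b=\beta_S^0$. Since $M_0\succeq I$, Hadamard's inequality gives
\[
\log\det M\le\log\det M_0+\sum_{j\in S}\log(1+\lambda_j'\|x_j\|^2),
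\]
and $\|x_j\|^2=O(n)$ by (E2). Now apply Lemma \ref{l2} with $d=0$ and $v=0$.
\end{proof}

For $\xi>0$, let $B_\xi=\{j:n\lambda_j\ge\xi\}$. If $\mathcal C\lesssim W$ and $\xi\to0$, then \eqref{red} gives
\begin{equation}\label{off}
\sum_{j\notin B_\xi}b_j^2\le\frac\xi n\sum_jb_j^2/\lambda_j=o(W/n).
\end{equation}

\begin{lemma}\label{l5}
In the setting of Lemma \ref{l4}(a), suppose that $\beta^0$ is flat and that $|B_\xi|=o(s)$ for some $\xi\to0$. Then $\|\hat\beta\|^2=o(r)$.
\end{lemma}

\begin{proof}
Lemma \ref{l4}(a), \eqref{red} and \eqref{F} give $\|b-\beta^0\|^2\le r+o(r)$. In particular, $\|b\|=O(\sqrt r)$. By flatness and \eqref{off},
\[
|b^T\beta^0|\le\|b\|\sqrt{r|B_\xi|/s}+o(r)=o(r).
\]
Thus $\|b\|^2=\|b-\beta^0\|^2-r+2b^T\beta^0=o(r)$. Also $\|\hat\beta-b\|^2=o(r)$ by Lemma \ref{l3}.
\end{proof}

The final lemma gives upper and lower bounds with matching constants. Put $L=\log(p/s)$. For $n\gtrsim\sqrt{psL}$, with $\rho$ as in \eqref{rho}, define
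\[
H=\frac14\log\frac{p^3}{n^2s},\qquad\delta=\frac\rho{ns},\qquad Z=\sum_j\log\Big(1+\frac{(\beta_j^0)^2}\delta\Big).
\]
Then $\rho=2\sqrt{psH}$. Since eventually $s\le n\le p$, we have $L/4\le H\le3L/4$. Therefore $\sqrt n\lesssim\rho\lesssim n$, and both $sH$ and $\sqrt{ps}$ are $o(\rho)$. By concavity,
\begin{equation}\label{Z}
Z\le s\log(1+nr/\rho)=O(sH).
\end{equation}

\begin{lemma}\label{l6}
Let $n\gtrsim\sqrt{psL}$, and take $W=\rho$ and $B=B_{1/H}$.
\begin{enumerate}
\item[(a)] If $\Theta$ is deep, every fit has $\mathcal C\le2\sqrt{p(sH+Z)}+o(\rho)\lesssim\rho$.
\item[(b)] If $\mathcal C\lesssim\rho$, then $\mathcal C\ge nF_*+2\sqrt{p(|B|H+Z)}-o(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $S$ be a set of size $s$ that contains the support of $\beta^0$. In Lemma \ref{l4}(b), take
\[
\lambda_0=e^{-H}/n,\qquad\lambda_j'=\sqrt{s/p}\,\{\delta+(\beta_j^0)^2\}.
\]
Then $n(p\lambda_0)^2=\sqrt{ps}$ and $\sum_S(\beta_j^0)^2/\lambda_j'\le\sqrt{ps}$. Also $n\lambda_j'=2\sqrt H\{1+(\beta_j^0)^2/\delta\}$. Hence $\mathcal D\le O(\sqrt{ps}+sH)+o(\rho)=o(\rho)$. Moreover,
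\[
\sum_j\log(\lambda_j/\lambda_0)\le U:=sH+s\log(3\sqrt H)+Z,\qquad U=O(sH)=o(p).
\]

To realize these variances in \eqref{scaled}, take $t_{2j}=\log(\lambda_j/\lambda_0)$ and set all other $t_{kj}$ to zero. Take $c_2=\sqrt{p/(4U)}$, which tends to infinity. For fixed $n$, send the other shapes to infinity while keeping $\lambda_0$ fixed. This is possible in a deep set, by adjusting either the ratio $c_1/c_4$ or $\phi$. Since $g(-t)\le t$ for $t\ge0$, the limiting penalty is at most
\[
(1+o(1))\frac p{4c_2}+c_2U=(1+o(1))\sqrt{pU}.
\]
This proves (a).

(b) Lemma \ref{l3} gives $V\to0$ and $n\lambda_*\lesssim\sqrt{n\rho}/p=\sqrt2H^{1/4}e^{-H}$. For $j\in B$, it follows that
\begin{equation}\label{tj}
t_j\ge\log_+(n\lambda_j)+H-O(\log H),
\end{equation}
which tends to infinity uniformly. In particular, $|B|\le PV/h(1)=o(p)$. Use Proposition \ref{p2}(a) outside $B$ and Proposition \ref{p2}(b) on $B$. This gives
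\begin{equation}\label{amgm}
P\ge(1-o(1))\Big(\frac{pV}4+\frac1V\sum_{j\in B}t_j\Big)\ge(1-o(1))\Big(p\sum_{j\in B}t_j\Big)^{1/2}.
\end{equation}

Next, $(\beta_j^0)^2\le2(b_j-\beta_j^0)^2+2b_j^2$ implies
\[
1+\frac{(\beta_j^0)^2}\delta\le\max(1,n\lambda_j)\Big\{1+\frac{2ns}\rho(b_j-\beta_j^0)^2+\frac{2s}\rho\,\frac{b_j^2}{\lambda_j}\Big\}.
\]
By \eqref{red}, \eqref{F} and $\tau=O(1)$, both $n\|b-\beta^0\|^2$ and $\sum_jb_j^2/\lambda_j$ are $O(\rho)$. Taking logarithms and summing gives $Z\le\sum_{j\in B}\log_+(n\lambda_j)+O(s)$. With \eqref{tj}, this yields
\[
\sum_{j\in B}t_j\ge(1-o(1))|B|H+Z-O(s).
\]
Since $P=O(\rho)$ and $\sqrt{ps}=o(\rho)$, \eqref{amgm} gives $2P\ge2\sqrt{p(|B|H+Z)}-o(\rho)$. Substitute this into \eqref{red}.
\end{proof}

\subsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
\emph{Step 1: the uniform upper bound.} Suppose that $n\gg\sqrt{psL}$, so that $\rho=o(n)$. Lemma \ref{l6} gives
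\[
nF_*\le2\sqrt{p(sH+Z)}-2\sqrt{pZ}+o(\rho)\le\rho+o(\rho).
\]
By \eqref{F}, $\|b-\beta^0\|^2\le(1+o(1))\rho/n$. Together with Lemma \ref{l3}, this proves Theorem \ref{t2}(i). Also $F_*\to0$, which proves Theorem \ref{t1}(ii) when $n/n^*\to\infty$.

\emph{Step 2: flat signals at the critical scale.} Suppose that $n\gtrsim\sqrt{psL}$, that $\beta^0$ is flat, and that $nr\asymp\rho$. Then $Z=O(s)$ by \eqref{Z}. Put $R=n\log(1+r)$ and $\alpha=\min(|B|/s,1)$. We have $2\sqrt{p|B|H}\ge\sqrt\alpha\,\rho\ge\alpha\rho$. Lemmas \ref{l4}(a) and \ref{l6} therefore give
\begin{equation}\label{comp}
nF_*+\alpha\rho\le\min(R,\rho)+o(\rho).
\end{equation}
By flatness and \eqref{off}, $\|b-\beta^0\|^2\ge(1-\alpha)r-o(r)$. By \eqref{F} and concavity of the logarithm, $nF_*\ge(1-\alpha)R-o(\rho)$. Thus
\[
(1-\alpha)R+\alpha\rho\le\min(R,\rho)+o(\rho).
\]
If $\limsup R/\rho<1$, then $\alpha\to0$, and Lemma \ref{l5} gives $\|\hat\beta\|^2=o(r)$. If $\liminf R/\rho>1$, then $\alpha\to1$, and \eqref{comp} gives $F_*\to0$.

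In Theorem \ref{t2}(ii), $R/\rho\to1-\eta$, so that part follows. In Theorem \ref{t1}, suppose that $n/n^*\to\kappa\in(0,\infty)$. Then $H\sim L/2$ and $\rho\sim\sqrt{2psL}$, so $R/\rho\to\kappa$. This proves part (i) for $\kappa<1$ and part (ii) for $\kappa>1$.

\emph{Step 3: small samples.} In Theorem \ref{t1}, suppose that $n/n^*\to0$. Take $W=n$ and $\xi=1/\log(p/n)$. Lemmas \ref{l4}(a) and \ref{l3} give $P=O(n)$, $V=O(n/p)$ and $\lambda_*=O(1/p)$. Eventually $t_j\ge\frac12\log(p/n)$ for all $j\in B_\xi$. Also $\log(p/n)\ge\log(p/n^*)\sim L/2$. Proposition \ref{p2}(b) gives
\[
|B_\xi|\lesssim\frac{PV}{\log(p/n)}\lesssim\frac{n^2}{pL}\asymp s\Big(\frac n{n^*}\Big)^2=o(s).
\]
Lemma \ref{l5} now shows that $\|\hat\beta\|\to0$.

Every subsequence has a further subsequence along which $n/n^*$ converges in $[0,\infty]$. The three steps therefore prove Theorem \ref{t1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
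Let $\mu=N-1$, which here is the number of odd layers. Then $n_N^{2+1/\mu}=sp^{1+1/\mu}$ and $s\ll n_N\ll p$. Take $W=n$.

(i) Lemmas \ref{l4}(a) and \ref{l3} give $P=O(n)$, $V=O(n/p)$ and $\lambda_*=O(1/p)$. All shapes are at least $1/V$, so they tend to infinity. Since $\phi$ is fixed,
\[
\lambda_*=\phi^{(-1)^N}\exp\Big\{\sum_{k\text{ odd}}\psi(c_k)-\psi(c_2)\Big\}\gtrsim c_1/c_2 .
\]
Hence $c_2\gtrsim p$.

Put $\bar t_{kj}=(-1)^{k+1}\{\E_\nu\log G_{kj}-\psi(c_k)\}$, so that $t_j\le\bar t_j=\sum_k\bar t_{kj}$. The argument for \eqref{shift}, applied to the second layer alone, gives $h(|\bar t_{2j}|)\le\psi'(c_2)P=O(n/p)$. Thus eventually $|\bar t_{2j}|\le1$ for all $j$.

Take $\xi=n/n_N\to0$. For $j\in B_\xi$, we have $e^{t_j}\gtrsim\xi p/n=p/n_N\to\infty$. Some odd $k$ therefore has $e^{\bar t_{kj}}\gtrsim(p/n_N)^{1/\mu}$. Apply \eqref{dv} to $G_{kj}/2$, and then use Jensen's inequality:
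\[
J_j\ge\tfrac12\E_\nu G_{kj}-c_k\log2\ge\tfrac12e^{\psi(c_k)+\bar t_{kj}}-c_k\log2\gtrsim V^{-1}(p/n_N)^{1/\mu}.
\]
Summing over $B_\xi$ gives
\[
|B_\xi|\lesssim\frac{n^2}p\Big(\frac{n_N}p\Big)^{1/\mu}=s\Big(\frac n{n_N}\Big)^2=o(s).
\]
Lemma \ref{l5} proves (i).

(ii) Let $K=(n/n_N)^{1/2}\to\infty$, and let $S$ be the support of $\beta^0$. In Lemma \ref{l4}(b), take $\lambda_0=1/(Kp)$ and $\lambda_j'=K/n$. Since $s\le n/K^2$,
\[
\mathcal D\le2n/K^2+nr/K+s\log(1+CK)+o(n)=o(n).
\]
In \eqref{scaled}, give every odd layer the shape $c=Kp/n$. Take $c_2=\phi^{(-1)^N}(c-1)^\mu/\lambda_0$, which eventually exceeds $c$. Put $t_{kj}=\mu^{-1}\log(1+K^2p/n)$ for odd $k$ and $j\in S$, and put $t_{kj}=0$ otherwise. These choices realize the required variances. Since $g(t)\le e^t$ for $t\ge0$,
\[
P\lesssim\frac pc+sc\Big(\frac{K^2p}n\Big)^{1/\mu}\le\frac nK+K^3n\Big(\frac{n_N}n\Big)^{2+1/\mu}\le\frac{2n}K .
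\]
Every fit therefore has $\mathcal C\le o(n)$. By \eqref{red}, $F_*\to0$, and Lemma \ref{l3} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alhamzawi and Mohammad(2022)]{AM}
Alhamzawi, A. and Mohammad, G. S. (2022). Statistical inference with normal-compound gamma priors in regression models. arXiv:2212.13144.

\bibitem[Armagan et al.(2011)]{ADC}
Armagan, A., Dunson, D. B. and Clyde, M. (2011). Generalized beta mixtures of Gaussians. \emph{Advances in Neural Information Processing Systems} 24.

\bibitem[Bai et al.(2020)]{BSC}
Bai, J., Song, Q. and Cheng, G. (2020). Nearly optimal variational inference for high dimensional regression with shrinkage priors. arXiv:2010.12887.

\bibitem[Bai and Ghosh(2021)]{BG}
Bai, R. and Ghosh, M. (2021). On the beta prime prior for scale parameters in high-dimensional Bayesian regression models. \emph{Statistica Sinica} 31. arXiv:1807.06539.

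\bibitem[Boucheron et al.(2013)]{BLM}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Carvalho et al.(2010)]{CPS}
Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. \emph{Biometrika} 97, 465--480.

\bibitem[Harvey et al.(2026)]{HPH}
Harvey, E., Pleiss, G. and Hughes, M. C. (2026). Occam's razor is only as sharp as your ELBO. arXiv:2604.25984.

\bibitem[Lee and Deb(2026)]{LD}
Lee, S. and Deb, N. (2026). Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842.

\bibitem[Mukherjee et al.(2023)]{MSS}
Mukherjee, S., Sen, B. and Sen, S. (2023). A mean field approach to empirical Bayes estimation in high-dimensional linear regression. arXiv:2309.16843.

\bibitem[Neville et al.(2014)]{NOW}
Neville, S. E., Ormerod, J. T. and Wand, M. P. (2014). Mean field variational Bayes for continuous sparse signal shrinkage: pitfalls and remedies. \emph{Electronic Journal of Statistics} 8, 1113--1151.

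\bibitem[Palmer et al.(2006)]{PWKR}
Palmer, J. A., Wipf, D. P., Kreutz-Delgado, K. and Rao, B. D. (2006). Variational EM algorithms for non-Gaussian latent variable models. \emph{Advances in Neural Information Processing Systems} 18.

\bibitem[Raskutti et al.(2011)]{RWY}
Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Transactions on Information Theory} 57, 6976--6994.

\bibitem[Ray and Szab\'o(2022)]{RS}
Ray, K. and Szab\'o, B. (2022). Variational Bayes for high-dimensional linear regression with sparse priors. \emph{Journal of the American Statistical Association} 117, 1270--1281.

\bibitem[Reeves et al.(2019)]{RXZ}
Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

\bibitem[Song and Liang(2023)]{SL}
Song, Q. and Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. \emph{Science China Mathematics} 66, 409--442.

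\bibitem[Turner and Sahani(2011)]{TS}
Turner, R. E. and Sahani, M. (2011). Two problems with variational expectation maximisation for time series models. In \emph{Bayesian Time Series Models}, 104--124. Cambridge University Press.

\bibitem[Vershynin(2018)]{Ver}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\end{thebibliography}

\end{document}
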